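# Lossless and High-Probability Metric-Fair Classifier Derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider replacing a stochastic classifier $f:X\to[0,1]$ by a randomly drawn deterministic classifier with nearly the same acceptance rates and individual fairness. Wu, Chen and Liu did this for metrics that have a locality-sensitive hash (LSH) family, raising the fairness constant from $\alpha$ to $\alpha+\frac12$ in expectation. We improve their theorem in two ways with one construction.

First, we remove both the LSH hypothesis and the loss in $\alpha$ for doubling and Euclidean metrics. In doubling dimension $m$, the variance is controlled by the mass of balls of radius $O(m/\alpha)$, and this radius is optimal. In Euclidean space the radius does not depend on the dimension.

Second, on well-spread data, the single classifier that is drawn is essentially as fair as its expectation, except with exponentially small probability. The earlier construction lacks this property, and its stated aggregate fairness bound is false. For general LSH metrics our guarantee has constant $\alpha+2/e$, and we prove that no procedure can do better than $\alpha+\ln2$.

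## 1 Introduction

We study *classifier derandomization*. The input is a stochastic classifier $f:X\to[0,1]$, and the output is a deterministic classifier $\hat f:X\to\{0,1\}$ that is drawn once and then used on everyone. Training under fairness constraints often produces stochastic classifiers [DHP+12], but a deployed system should give the same answer each time it sees the same person.

Cotter, Gupta and Narasimhan [CGN19] gave a hashing procedure that preserves acceptance rates, but it treats similar individuals independently. Wu, Chen and Liu [WCL22] observed that one shared random threshold preserves individual fairness exactly, though with large variance. Their main theorem is a compromise: each bucket of a locality-sensitive hash gets its own threshold. To our knowledge, it remains the best result on this problem.

That theorem leaves two questions. Can variance be reduced without giving up any fairness, and without an LSH family? And can fairness be guaranteed for the classifier that is actually deployed, rather than on average over the draw?

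### 1.1 Our Contributions

Suppose that $|f(x)-f(y)|\le\alpha d(x,y)+\beta$ for all $x,y$. We obtain the following results.

1. We give an unbiased derandomization from any *soft hash*, which assigns each input a distribution over buckets. Its disagreement probability is governed by the **maximum** of the variation of $f$ and that of the hash, where [WCL22] has their sum (Theorem 3.3).

2. We deduce a derandomization with **exactly** the parameters $(\alpha,\beta)$ for every metric of finite doubling dimension $m$, including every finite metric. Its variance is at most $\epsilon$ plus the largest mass of a ball of radius $O((m+\log\frac1\epsilon)/\alpha)$. For Euclidean metrics we obtain parameters $(\alpha,\beta+\epsilon)$ with no dependence on dimension (Corollary 3.4).

3. We bound the fraction of close pairs that one draw separates. If its expectation is at most $\mu$ and every bucket is used by at most a $p$ fraction of the population, then with probability $1-\delta$ it is at most
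$$\mu+2\sqrt{\mu p\ln(1/\delta)}+4p\ln(1/\delta).$$
This replaces the bound $(1+\delta^{-1/2})\mu$ of [WCL22], which fails for their construction even when $p$ is arbitrarily small (Proposition 2.2). For LSH metrics our fairness parameters are $(\alpha+2/e,\beta)$, and there is a version with a short seed (Section 3.3).

4. We prove lower bounds that apply to all procedures (Section 4). The radius $m/\alpha$ is optimal. For general LSH metrics, vanishing variance forces a loss of $\frac12$ in $\alpha$, and a guarantee for one draw forces a loss of $\ln2\approx0.693$. Our loss is $2/e\approx0.736$ in general, and is exactly the optimal $\ln 2$ when $f\ge\frac12$ everywhere or $f\le\frac12$ everywhere.

The construction uses known tools. Our thresholds form a max-stable process in de Haan's Poisson representation [dH84]. Closely related randomness is used in correlated sampling [KT02, AS19] and to compress private mechanisms [LCÖL24]. Those works use the location of a selected point, while we use the arrival time of the first one. Our soft hashes are the exponential [MT07] and Gaussian [DKM+06] mechanisms of differential privacy. Dwork et al. [DHP+12] already used the former to build fair *stochastic* classifiers on doubling metrics.

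### 1.2 Preliminaries

Let $(X,d)$ be a metric space, where $d$ may exceed $1$. All maps are assumed measurable. A *family* $\mathcal F$ is a probability distribution over deterministic classifiers.

**Output approximation.** A family is *unbiased* if $\mathbb E\hat f(x)=f(x)$ for every $x$. For a distribution $D$ on $X$, the acceptance rate is $Y_D=\mathbb E_{x\sim D}\hat f(x)$. The *variance* of the family on $D$ is $\operatorname{Var}Y_D$. We write
$$\mathrm{ball}_D(r)=\sup_x D\{y:d(x,y)\le r\}.$$

**Individual fairness.** We use the definition of [WCL22].

**Definition 1.1 (Metric fairness).** Let $\alpha\ge1$ and $\beta\ge0$. A stochastic classifier is *$(\alpha,\beta,d)$-fair* if $|f(x)-f(y)|\le\alpha d(x,y)+\beta$ for all $x,y$. A family is $(\alpha,\beta,d)$-fair if $\Pr[\hat f(x)\ne\hat f(y)]$ obeys the same bound.

To assess one draw, fix a distribution $\Pi$ on pairs and put
$$U_\Pi=\Pr_{(x,y)\sim\Pi}[\hat f(x)\ne\hat f(y)].$$
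Let $\bar\Pi$ be the average of the two marginals of $\Pi$. We call $\Pi$ *$\tau$-close* if $\mathbb E_\Pi d\le\tau$. In that case an $(\alpha,\beta,d)$-fair family has $\mathbb EU_\Pi\le\alpha\tau+\beta$. The aggregate fairness of [WCL22] is the case where $\Pi$ is uniform on the pairs within distance $\tau$.

## 2 Expected Fairness Versus Realized Fairness

We first recall the earlier result and identify what it does not provide.

### 2.1 Locality-Sensitive Derandomization

An *LSH family* for $d$ is a random map $h$ from $X$ to a finite set $B$ with $\Pr[h(x)\ne h(y)]=d(x,y)$ [Cha02]. The family $\mathcal F_{\mathsf{LS}}$ draws such an $h$ and a pairwise-independent $g:B\to[k]$, and outputs $\mathbf 1\{f(x)\ge g(h(x))/k\}$. Define
$$\bar p(D)=\mathbb E_h\max_b D(h^{-1}(b)).$$

**Theorem 2.1 ([WCL22], Theorems 3.2 and 3.3, simplified).** *If $f$ is $(\alpha,\beta,d)$-fair and $k\ge2/\epsilon$, then $\mathcal F_{\mathsf{LS}}$ is $(\alpha+\frac12,\beta+\epsilon,d)$-fair. Its bias is at most $1/k$, and its variance is at most $\bar p(D)\,\mathbb E_D[f(1-f)]+1/k$.*

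For later comparison, the bucket containing any fixed $x$ shows that
$$\bar p(D)\ \ge\ \sup_x\mathbb E_{y\sim D}[1-d(x,y)]\ \ge\ (1-r)\,\mathrm{ball}_D(r).\tag{1}$$

### 2.2 Aggregate Fairness

Theorem 3.3 and Corollary 3.4 of [WCL22] also assert that, with probability $1-\delta$,
$$U_\Pi\le(1+\delta^{-1/2})\big((\alpha+\tfrac12)\tau+\beta+\epsilon\big).\tag{2}$$
Their Chebyshev argument needs $\operatorname{Var}U_\Pi\le(\mathbb EU_\Pi)^2$, but establishes only $\operatorname{Var}U_\Pi\le\mathbb EU_\Pi$.

**Proposition 2.2 (Failure of aggregate fairness).** *Bound (2) is false for $\mathcal F_{\mathsf{LS}}$, even if every bucket has arbitrarily small mass.*

*Proof.* Let $X=[q]\times\{0,1\}$ and $\tau=10^{-4}$. The hash is the identity with probability $\tau$, and otherwise returns the first coordinate. Thus $(j,0)$ and $(j,1)$ are at distance $\tau$, and all other distinct points are at distance $1$. Every bucket has uniform mass at most $1/q$.

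Take $f\equiv\frac12$, $\alpha=1$, $\beta=0$, $\epsilon=\tau/2$ and $k$ even. Let $\Pi$ be uniform on the ordered pairs within distance $\tau$, half of which are diagonal. When the hash is the identity, $U_\Pi\in[0,\frac12]$ has conditional mean $\frac14$, so it is at least $\frac18$ with conditional probability at least $\frac13$. Hence $\Pr[U_\Pi\ge\frac18]\ge\tau/3$. For $\delta=\tau/4$, however, the right side of (2) is $0.0402$. ∎

Some assumption that the data are spread out is necessary. If $X$ consists of two points at distance $\tau$ whose $f$-values differ by $\tau$, every unbiased family separates them with probability at least $\tau$. We will use the same kind of assumption that Theorem 2.1 needs for small variance.

## 3 Fair Derandomization via Soft Hashing

In this section we let each input use many buckets at once.

**Definition 3.1 (Soft hash).** A *soft hash* assigns to each $x\in X$ a probability density $\kappa_x$ on a $\sigma$-finite measure space $(Z,\nu)$. Two inputs are *$(s,\theta)$-indistinguishable*, where $s,\theta\ge0$, if
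$$\int(\kappa_x-e^s\kappa_y)_+\,d\nu\le\theta\qquad\text{and}\qquad\int(\kappa_y-e^s\kappa_x)_+\,d\nu\le\theta.$$

Draw a Poisson process $N$ on $Z\times(0,\infty)$ with intensity $\nu\times\mathrm{Lebesgue}$. Our family $\mathcal F_{\mathsf{SH}}$ is
$$\hat f(x)=\mathbf 1\{N\text{ has no point in }R_x\},\qquad R_x=\Big\{(z,t):t<\kappa_x(z)\ln\tfrac1{f(x)}\Big\},\tag{3}$$
with $\hat f(x)=0$ when $f(x)=0$. It does not depend on $D$ or $\Pi$.

Equivalently, $f(x)$ is compared with the uniformly distributed threshold $\max_{(z,t)\in N}e^{-t/\kappa_x(z)}$. In $\mathcal F_{\mathsf{LS}}$, crossing a bucket boundary replaces the threshold by a fresh one, which can reverse the order of two predictions. Here the thresholds of $(s,0)$-indistinguishable inputs differ by at most $s/e$. No reversal can occur if their $f$-values differ by more than that.

We measure the spread of a distribution $D$ in two ways. With $K(x,y)=\int\sqrt{\kappa_x\kappa_y}\,d\nu$, its *overlap* is
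$$\omega(D)=\sup\big\{\mathbb E_{x,y\sim D}[K(x,y)\phi(x)\phi(y)]:\mathbb E_D\phi^2\le1\big\}.$$
When $Z$ is countable, its *load* is $p(D)=\sup_zD\{x:\kappa_x(z)>0\}$. As shown in Appendix A.2,
$$\omega(D)\le\sup_x\mathbb E_{y\sim D}K(x,y)\qquad\text{and}\qquad\omega(D)\le p(D).\tag{4}$$

### 3.1 Approximation of Outputs

**Theorem 3.2 (Bias, variance and concentration).** *The family $\mathcal F_{\mathsf{SH}}$ is unbiased, and for every $D$,*
$$\operatorname{Var}Y_D\le\omega(D)\,\mathbb E_D[f(1-f)].$$
*If $Z$ is countable, then $|Y_D-\mathbb E_Df|\le\sqrt{p(D)\ln(2/\delta)/2}$ with probability at least $1-\delta$.*

The proof is in Appendix A.2.

### 3.2 Preservation of Metric Fairness

Our main theorem bounds both expected and realized disagreement.

**Theorem 3.3 (Soft hashing preserves metric fairness).** *For every $f$ and every soft hash, $\mathcal F_{\mathsf{SH}}$ satisfies the following.*

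- *(Pairwise fairness) If $x,y$ are $(s,\theta)$-indistinguishable, then*
$$\Pr[\hat f(x)\ne\hat f(y)]\le\max\Big\{|f(x)-f(y)|,\ \frac se\Big\}+\frac2e\,\theta.\tag{5}$$
*If $0<f(x)\le f(y)$, the coefficient $2/e$ can be replaced by $2f(x)\ln(1/f(y))$.*

- *(Aggregate fairness) For every $\Pi$ and every $\mu\ge\mathbb EU_\Pi$, with probability at least $1-\delta$,*
$$U_\Pi\le\mu+\sqrt{7\,\omega(\bar\Pi)/\delta}.\tag{6}$$
*If $Z$ is countable and $p=p(\bar\Pi)$, then with probability at least $1-\delta$,*
$$U_\Pi\le\mu+2\sqrt{\mu p\ln(1/\delta)}+4p\ln(1/\delta).\tag{7}$$

Taking $s=e\alpha\,d(x,y)$ therefore costs nothing in $\alpha$. Recall that $d$ has *doubling dimension* at most $m$ if every closed ball can be covered by $2^m$ closed balls of half the radius.

**Corollary 3.4 (Lossless derandomization).** *Let $f$ be $(\alpha,\beta,d)$-fair and $0<\epsilon\le1/e$. In parts 1 and 2, let $d$ have doubling dimension at most $m$, where $m\ge1$, and put $r=(18m+3\ln\frac1\epsilon)/\alpha$.*

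1. *There is a soft hash, independent of $\epsilon$, for which $\mathcal F_{\mathsf{SH}}$ is $(\alpha,\beta,d)$-fair and $\omega(D)\le\mathrm{ball}_D(r)+\epsilon$ for all $D$.*
2. *There is a countable soft hash for which $\mathcal F_{\mathsf{SH}}$ is $(\alpha,\beta+\epsilon,d)$-fair and $p(D)\le\mathrm{ball}_D(r)$ for all $D$.*
3. *If $d$ is the Euclidean metric on $X\subseteq\mathbb R^n$, there is a soft hash for which $\mathcal F_{\mathsf{SH}}$ is $(\alpha,\beta+\epsilon,d)$-fair and $\omega(D)\le\mathrm{ball}_D(\frac3\alpha\ln\frac1\epsilon)+\epsilon$ for all $D$.*

The proof is in Appendix A.4. For comparison, one could insert the random partitions of [GKL03] into $\mathcal F_{\mathsf{LS}}$. That gives loss $\lambda$ at radius $O(m/\lambda)$, which diverges as the loss tends to zero.

When $d$ also has an LSH family and $r<1$, inequality (1) shows that the variance bound from part 2 is at most $1/(1-r)$ times that of Theorem 2.1. The gain from soft hashing can be unbounded.

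**Example 3.5.** Let $D$ be uniform on $X=[0,1]$, with $d(x,y)=|x-y|$. By (1), every LSH family has $\bar p(D)\ge\frac34$. Now take $\kappa_x(z)=\frac{e\alpha}2e^{-e\alpha|x-z|}$ on $\mathbb R$. Every pair is $(e\alpha d,0)$-indistinguishable, and $K=(1+e\alpha d/2)e^{-e\alpha d/2}$. Integrating gives $\omega(D)\le8/(e\alpha)$. The fairness constant drops from $\alpha+\frac12$ to $\alpha$, and the variance factor is below $3/\alpha$ instead of at least $\frac34$.

Our second corollary uses only the hypotheses of [WCL22].

**Corollary 3.6 (High-probability fairness for LSH metrics).** *Let $f$ be $(\alpha,\beta,d)$-fair, where $d$ has an LSH family. There is an unbiased $(\alpha+\frac2e,\beta,d)$-fair family with variance at most $\bar p(D)\,\mathbb E_D[f(1-f)]$ on every $D$. For every $\tau$-close $\Pi$, with probability at least $1-\delta$,*
$$U_\Pi\le(\alpha+\tfrac2e)\tau+\beta+\sqrt{7\,\bar p(\bar\Pi)/\delta}.$$
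*If the LSH family is finite, then (7) and the tail bound of Theorem 3.2 hold with $p(D)=\max_{h,b}D(h^{-1}(b))$.*

*Proof.* Let $Z$ consist of the pairs $(h,b)$, let $\nu$ be the law of $h$ times counting measure, and set $\kappa_x(h,b)=\mathbf 1\{h(x)=b\}$. Every pair is $(0,d)$-indistinguishable, and $K=1-d$. Now apply (1), (4) and Theorems 3.2 and 3.3. ∎

*Proof sketch of Theorem 3.3.* The disagreement probability is determined by the measures of $R_x$, $R_y$ and their union. Indistinguishability bounds the measure of the union through a convexity argument. When $f(x)$ and $f(y)$ are far apart, one region contains the other up to an error proportional to $\theta$. Otherwise the bound $te^{-t}\le1/e$ produces the term $s/e$. For (7), different buckets carry independent randomness, and each affects at most a $2p$ fraction of the pairs. Appendix A.3 gives the full proof.

### 3.3 Sample Complexity

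For LSH metrics, finitely many random bits suffice. Put $L=\lceil\ln(5/\delta)\rceil$ and $M=\lceil4L/\epsilon^2\rceil$, and let $k\ge2M/\epsilon$ be a power of two. Independently draw LSH functions $h_1,\dots,h_M$ and $4L$-wise independent functions $g_1,\dots,g_M:B\to[k]$. Output
$$\hat f(x)=\prod_{j=1}^M\mathbf 1\Big\{f(x)^{1/M}\ge\frac{g_j(h_j(x))}k\Big\}.\tag{8}$$
Setting $M=1$ in this formula recovers the rule of [WCL22]. If one LSH function takes $S_d$ bits to sample, then (8) takes $M\,(S_d+O(L\log(k|B|)))$ bits.

**Proposition 3.7 (Short seeds).** *If $f$ is $(\alpha,\beta,d)$-fair, then (8) is $(\alpha+\frac2e,\beta+\epsilon,d)$-fair and has pointwise bias at most $\epsilon$. Suppose $\Pi$ is $\tau$-close and every bucket of every hash has mass at most $p$ under $D$ and $\bar\Pi$. Then with probability at least $1-\delta$,*
$$|Y_D-\mathbb E_Df|\le\epsilon+\sqrt{3pL}\qquad\text{and}\qquad U_\Pi\le(\alpha+\tfrac2e)\tau+\beta+\epsilon+\sqrt{3pL}.$$

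The proof is in Appendix A.5.

## 4 Lower Bounds and Structural Lemmas

The bounds in this section hold even for procedures that know $f$ and the data distributions.

### 4.1 The Loss for LSH Metrics

Let $X=[q]^n$ with $q$ even, and let $d$ be the Hamming distance divided by $n$. Reading a random coordinate is an LSH family for $d$. For $c\in[\frac12,1)$ and large $n$, define
$$f_c(x)=c+\frac\alpha n\Big(\sum_i x_i\bmod2\Big).$$
This classifier is $(\alpha,0,d)$-fair.

Let $D$ be uniform on $X$, and let $D_0$ and $D_1$ be uniform on the points with even and odd coordinate sum. Let $\Pi_i$ be the law of $(x,x^i)$, where $x\sim D$ and $x^i$ is obtained by replacing $x_i$ with a uniform symbol of the opposite parity. Each $\Pi_i$ is $\frac1n$-close, and $D$, $D_0$, $D_1$ and $\bar\Pi_i$ all have load $1/q$.

**Theorem 4.1 (Necessary loss).** *Fix $\alpha\ge1$ and $\lambda\ge0$, and put $\epsilon=n^{-2}$. The following hold for all sufficiently large $n$, uniformly in $q$.*

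1. *Every $(\alpha+\lambda,\epsilon,d)$-fair family with $|\mathbb E\hat f-f_{1/2}|\le\epsilon$ pointwise has $\operatorname{Var}Y_D\ge\frac14-\frac\lambda2-O(n^{-1/4})$.*
2. *If $c$ is fixed and $\lambda<2c\ln(1/c)$, then no deterministic classifier satisfies all of*
$$|Y_{D_j}-\mathbb E_{D_j}f_c|\le\epsilon\quad(j=0,1),\qquad U_{\Pi_i}\le\frac{\alpha+\lambda}n+\epsilon\quad(i\in[n]).$$

Fix $n$ and let $q\to\infty$, so that the load vanishes. Part 1 shows that lossless derandomization with vanishing variance is impossible for general LSH metrics. Part 2 and a union bound show that any guarantee for one draw, with errors and failure probability that vanish with the load, must lose at least $2c\ln(1/c)$.

The refined coefficient in Theorem 3.3 attains this value for every $f\ge c$, since $t\ln(1/t)$ decreases on $[\frac12,1]$. Derandomizing $1-f$ and negating the output attains it for every $f\le1-c$. So the optimal loss on either class is exactly $2c\ln(1/c)$.

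### 4.2 Fairness and Influence

The proof of Theorem 4.1 rests on two lemmas. For a $\{0,1\}$-valued function $F$ on a finite product probability space, let $\mathrm{Inf}_J(F)$ be the probability that resampling the coordinates in $J$ changes $F$. Put $I(F)=\sum_i\mathrm{Inf}_i(F)$. Influence is subadditive in $J$, so
$$I(F)\ge2\operatorname{Var}F.\tag{9}$$

The first lemma shows that disagreement spent on following $f_c$ contributes almost nothing to influence.

**Lemma 4.2 (Excess disagreement bounds influence).** *For $F:[q]^n\to\{0,1\}$ with $n\ge2$, let $u_i=\Pr_{\Pi_i}[F(x)\ne F(x^i)]$ and $g=\mathbb E_{D_1}F-\mathbb E_{D_0}F$. Then $\mathrm{Inf}_n(F)\le u_n$, and for every $J\subseteq[n-1]$,*
$$\mathrm{Inf}_J(F)\le\sum_{i\in J}(u_i-g)+3\sqrt n\,u_n^{3/4}.$$

The second improves (9) when no coordinate is influential. Let $V(t)=t^*\ln(1/t^*)$, where $t^*=\max\{t,1-t\}$.

**Lemma 4.3 (Isoperimetry with small influences).** *For every $\zeta>0$ there is $\eta>0$ such that, on any finite product probability space, $\max_i\mathrm{Inf}_i(F)\le\eta$ implies $I(F)\ge2V(\mathbb EF)-\zeta$.*

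For monotone functions on a biased cube, bounds of this shape follow from edge isoperimetry; see [EKL19]. We need arbitrary functions and alphabets. The proofs of both lemmas and of Theorem 4.1 are in Appendices A.6–A.8.

### 4.3 The Radius for General Metrics

The expander obstruction of [LLR95] shows that the radius in Corollary 3.4 has the right dependence on $m$ and $\alpha$. This remains true if a constant-factor loss in $\alpha$ is allowed.

**Proposition 4.4 (Optimality of the radius).** *There is a constant $c_0>0$ with the following property. For every $\alpha'\ge1$ and arbitrarily large $m$, some metric of doubling dimension at most $m$ and some $D$ satisfy $\mathrm{ball}_D(c_0m/\alpha')\le3\cdot2^{-m/2}$, yet every unbiased $(\alpha',c_0,d)$-fair derandomization of $f\equiv\frac12$ has variance at least $\frac18$.*

The proof is in Appendix A.8.

## 5 Discussion

We close with the scope of these results.

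**Choosing a family.** Corollary 3.4 needs to know $\alpha$, and it helps when balls of the stated radius have small mass. For a doubling metric bounded by $1$, this requires $\alpha$ to be large compared with $m$. Corollary 3.6 needs no fairness parameters. For a general LSH metric where only expected fairness matters, the constant $\frac12$ of [WCL22] is smaller than our $2/e$, and Theorem 4.1 shows that it is optimal.

**Computation.** Rule (8) is efficient whenever the LSH family is. We do not claim that the families of Corollary 3.4 can be evaluated in time polynomial in the dimension.

**Future work: the exact constant.** For classifiers with values on both sides of $\frac12$, the optimal loss for one draw lies in $[\ln2,\,2/e]$. We leave its value open.

## A Omitted Proofs

### A.1 A Concentration Inequality

The following is a weighted form of the read-$k$ inequality of [GLSS15], with their proof. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

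**Lemma A.1.** *Let $(N_z)$ be countably many independent random variables, and let $w$ be an independent random index. Suppose $\xi_w\in\{0,1\}$ depends only on $(N_z)_{z\in A_w}$, and $\Pr_w[z\in A_w]\le P$ for every $z$. Put $\bar\xi=\mathbb E_w\xi_w$ and $\mu=\mathbb E\bar\xi$. Then $\Pr[\bar\xi\ge u]\le e^{-\mathrm{kl}(u\|\mu)/P}$ for $u\in[\mu,1]$. The same bound holds for $\Pr[\bar\xi\le u]$ when $u\in[0,\mu]$.*

*Proof.* Let $\mathbb P$ be the product law, and let $\mathbb Q$ be $\mathbb P$ conditioned on the tail event $E$, which we may assume has positive probability. Order the variables. The chain rule gives
$$\ln\frac1{\mathbb P(E)}=\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_zk_z,$$
where $k_z$ is the conditional relative entropy of $N_z$ given its predecessors.

Since $\mathbb P$ is a product, convexity shows that conditioning on fewer predecessors cannot increase $k_z$. So the marginals on $A_w$ have relative entropy at most $\sum_{z\in A_w}k_z$. Data processing and joint convexity now give
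$$P\ln\frac1{\mathbb P(E)}\ge\mathbb E_w\,\mathrm{kl}(\mathbb E_{\mathbb Q}\xi_w\|\mathbb E_{\mathbb P}\xi_w)\ge\mathrm{kl}(\mathbb E_{\mathbb Q}\bar\xi\|\mu)\ge\mathrm{kl}(u\|\mu).\qquad∎$$

### A.2 Output Approximation of Soft Hashing

*Proof of (4).* The first bound follows from $2\phi(x)\phi(y)\le\phi(x)^2+\phi(y)^2$. For the second, Cauchy–Schwarz gives
$$\mathbb E[K(x,y)\phi(x)\phi(y)]=\int\Big(\mathbb E_x\big[\sqrt{\kappa_x}\,\phi(x)\big]\Big)^2d\nu\le p(D)\int\mathbb E_x[\kappa_x\phi(x)^2]\,d\nu=p(D)\,\mathbb E_D\phi^2.\qquad∎$$

*Proof of Theorem 3.2.* Write $|R|$ for the intensity measure of a region, and $\mathsf v_R$ for the indicator that it contains no point of $N$. Then $\mathbb E\mathsf v_R=e^{-|R|}$ and
$$0\le\operatorname{Cov}(\mathsf v_R,\mathsf v_{R'})=e^{-|R|-|R'|}\big(e^{|R\cap R'|}-1\big)\le|R\cap R'|\,e^{-|R\cup R'|}.\tag{10}$$
Put $a_x=|R_x|=\ln(1/f(x))$. Unbiasedness is immediate.

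Inputs with $f(x)=0$ contribute no covariance. For the others,
$$|R_x\cap R_y|=\int\min\{a_x\kappa_x,a_y\kappa_y\}\,d\nu\le\sqrt{a_xa_y}\,K(x,y).\tag{11}$$
Since $K\le1$, convexity gives $e^{Kt}-1\le K(e^t-1)$. Cauchy–Schwarz applied to the power series gives $(e^{\sqrt{ab}}-1)^2\le(e^a-1)(e^b-1)$. Therefore
$$\operatorname{Cov}(\hat f(x),\hat f(y))\le K(x,y)\sqrt{f(x)(1-f(x))}\sqrt{f(y)(1-f(y))}.$$
Averaging over $x,y\sim D$ proves the variance bound.

For the tail bound, let $N_z$ be the restriction of $N$ to $\{z\}\times(0,\infty)$. Apply Lemma A.1 with $P=p(D)$, and use $\mathrm{kl}(u\|\mu)\ge2(u-\mu)^2$. ∎

### A.3 Fairness of Soft Hashing

*Proof of Theorem 3.3.* **Pairwise fairness.** Assume $f(x)\le f(y)$. If $f(x)=0$ or $f(y)=1$, the disagreement probability is $f(y)-f(x)$. Otherwise put $a=a_x$ and $b=a_y$, so that $0<b\le a<\infty$. Define the convex nonincreasing function $H(t)=\int(\kappa_y-t\kappa_x)_+\,d\nu$. Then
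$$\Pr[\hat f(x)\ne\hat f(y)]=e^{-a}+e^{-b}-2e^{-|R_x\cup R_y|},\qquad|R_x\cup R_y|=a+bH(a/b).$$
We claim that $|R_x\cup R_y|\le\ell+b\theta$, where
$$\ell=\begin{cases}a&\text{if }a/b\ge e^s,\\[2pt](a+b)\dfrac{e^s}{1+e^s}&\text{if }a/b<e^s.\end{cases}$$

In the first case, $H(a/b)\le H(e^s)\le\theta$. In the second case $s>0$, and
$$H(e^{-s})=1-e^{-s}+e^{-s}\!\int(\kappa_x-e^s\kappa_y)_+\,d\nu\le1-e^{-s}+\theta.$$
Convexity on $[e^{-s},e^s]$ then gives $H(t)\le\frac{e^s-t}{1+e^s}+\theta$ on that interval. (This is the extremal property of randomized response from [KOV15].) Substituting $t=a/b$ proves the claim.

In both cases $\ell\ge a$, so
$$\Pr[\hat f(x)\ne\hat f(y)]\le\big(e^{-a}+e^{-b}-2e^{-\ell}\big)+2e^{-a}b\theta.$$
Here $2e^{-a}b=2f(x)\ln(1/f(y))\le2be^{-b}\le2/e$.

In the first case, the bracket equals $f(y)-f(x)$. In the second, $e^{-t}\le1/(et)$ bounds it by
$$\frac1e\int_a^\ell\frac{dt}t+\frac1e\int_b^\ell\frac{dt}t=\frac1e\ln\frac{\ell^2}{ab}.$$
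Since $1\le a/b<e^s$, we have $(a+b)^2/(ab)\le(1+e^s)^2/e^s$. Hence $\ell^2/(ab)\le e^s$, which proves (5).

**Bound (6).** Write $U_\Pi=2Y_{\bar\Pi}-2Q$, where $Q=\mathbb E_\Pi[\hat f(x)\hat f(y)]$. Each product $\hat f(x)\hat f(y)$ is identically zero or equals $\mathsf v_{R_x\cup R_y}$. So $\operatorname{Cov}(Y_{\bar\Pi},Q)\ge0$ by (10).

Let $R=R_x\cup R_y$ and $R'=R_{x'}\cup R_{y'}$. For $w\in\{x,y\}$ and $w'\in\{x',y'\}$ we have $|R\cup R'|\ge\sqrt{a_wa_{w'}}$. Summing over these four choices, (10) and (11) give
$$\operatorname{Cov}(\mathsf v_R,\mathsf v_{R'})\le\sum_{w,w'}\sqrt{a_wa_{w'}}\,e^{-\sqrt{a_wa_{w'}}}K(w,w')\le\frac1e\sum_{w,w'}K(w,w').$$
Thus $\operatorname{Var}Q\le4\omega(\bar\Pi)/e$. Together with Theorem 3.2, this gives
$$\operatorname{Var}U_\Pi\le(1+16/e)\,\omega(\bar\Pi)\le7\omega(\bar\Pi).$$
Chebyshev's inequality yields (6).

**Bound (7).** Apply Lemma A.1 with $P=2p$. For $u\ge\mu_0:=\mathbb EU_\Pi$ we have $\mathrm{kl}(u\|\mu_0)\ge(u-\mu_0)^2/(2u)$. This is at least $t$ once $u\ge\mu_0+\sqrt{2\mu_0t}+2t$. Take $t=2p\ln(1/\delta)$ and use $\mu_0\le\mu$. ∎

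### A.4 Lossless Derandomization

*Proof of Corollary 3.4.* **Part 1.** Put $\gamma=e\alpha/2$ and $\rho=4m/\gamma$. Let $Z\subseteq X$ be a maximal set whose pairwise distances exceed $\rho$, equipped with counting measure.

For an integer $j\ge1$, a ball of radius $j\rho$ is covered by at most $2^{m\lceil\log_22j\rceil}\le(4j)^m$ balls of radius $\rho/2$. Each of these contains at most one point of $Z$. So $Z$ is countable, and
$$\sum_ze^{-\gamma d(x,z)/2}\le\sum_{j\ge1}(4j)^me^{-2m(j-1)}\le\Big(\frac4{(1-e^{-2})^2}\Big)^m\le e^{2m}.\tag{12}$$

Set $\kappa_x(z)=e^{-\gamma d(x,z)}/S(x)$, where $S(x)$ is the normalizing sum. Maximality of $Z$ gives $S(x)\ge e^{-4m}$. The triangle inequality gives $\kappa_x\le e^{2\gamma d(x,y)}\kappa_y$, so every pair is $(e\alpha d,0)$-indistinguishable. By (5), the family is $(\alpha,\beta,d)$-fair.

The triangle inequality, Cauchy–Schwarz and (12) also give
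$$K(x,y)\le e^{4m-\gamma d(x,y)/4}\sum_ze^{-\gamma(d(x,z)+d(y,z))/4}\le e^{6m-\alpha d(x,y)/3}.$$
This is at most $\epsilon$ when $d(x,y)>r$. Now apply (4).

**Part 2.** By (12), the mass of $\kappa_x$ at distance more than $r$ from $x$ is at most $e^{6m-\gamma r/2}\le\epsilon/2$. Let $\kappa'_x$ be $\kappa_x$ conditioned on distance at most $r$. This soft hash has load at most $\mathrm{ball}_D(r)$.

Build $\hat f$ from $\kappa$ and $\hat f'$ from $\kappa'$ using the same Poisson process. The densities $\kappa_x$ and $\kappa_x'$ are $(0,\epsilon/2)$-indistinguishable, so (5) gives $\Pr[\hat f(x)\ne\hat f'(x)]\le\epsilon/e$. Passing from $\hat f$ to $\hat f'$ therefore raises each disagreement probability by at most $2\epsilon/e\le\epsilon$.

**Part 3.** Put $\Lambda=\ln(1/\epsilon)\ge1$ and $\sigma=\sqrt\Lambda/\alpha$. Let $\kappa_x$ be the density of $\mathcal N(x,\sigma^2I)$. Fairness is trivial for pairs at distance $d>1/\alpha$, so assume $0<d\le1/\alpha$ and put $v=d/\sigma\le1$.

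Under $\kappa_x$, the variable $\ln(\kappa_x/\kappa_y)$ has law $\mathcal N(v^2/2,v^2)$. It exceeds $e\alpha d=ev\sqrt\Lambda$ with probability at most
$$\exp\big(-(e\sqrt\Lambda-\tfrac12)^2/2\big)\le\epsilon.$$
The same holds with $x$ and $y$ exchanged. So the pair is $(e\alpha d,\epsilon)$-indistinguishable, and (5) gives fairness.

Finally, $K(x,y)=e^{-d(x,y)^2/(8\sigma^2)}$, which is at most $\epsilon$ when $d(x,y)\ge3\Lambda/\alpha$. Apply (4). ∎

### A.5 Short Seeds

*Proof of Proposition 3.7.* Put $\tilde f=(\lfloor kf^{1/M}\rfloor/k)^M$. Then $f-\epsilon/2\le\tilde f\le f$.

Condition on $h_1,\dots,h_M$, and let $d_M(x,y)$ be the fraction of them that separate $x$ and $y$. Let $\kappa_x$ be uniform on $\{(j,h_j(x)):j\in[M]\}$, with counting measure on $[M]\times B$. Every pair is $(0,d_M)$-indistinguishable, and the loads are at most $p$.

Let $E_{j,b}$ be the first Poisson arrival time above $(j,b)$. The values $g_j(b)=\lceil ke^{-E_{j,b}}\rceil$ are independent and uniform on $[k]$. With these values, (8) agrees with (3) applied to $\tilde f$.

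The law of any $4L$ predictions is unchanged if each $g_j$ is only $4L$-wise independent. Hence the conditional mean of $\hat f$ is $\tilde f$, and the conditional disagreement probability is at most
$$\alpha d+\beta+\frac\epsilon2+\frac2ed_M.$$
Since $\mathbb Ed_M=d$, the claims on bias and pairwise fairness follow.

Under full independence, Lemma A.1 bounds the two-sided tails of both $Y_D$ and $U_\Pi$ by $2e^{-t^2/p}$. Their central moments of order $2L$ are therefore at most $2\,L!\,p^L\le2(pL)^L$. These moments involve at most $4L$ predictions at a time, so the bound also holds under limited independence. By Markov's inequality, each variable deviates from its conditional mean by more than $\sqrt{3pL}$ with probability at most $2e^{-L}$.

Finally, Hoeffding's inequality gives $\mathbb E_\Pi d_M\le\tau+\epsilon/2$ except with probability $e^{-L}$. The total failure probability is at most $5e^{-L}\le\delta$. ∎

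### A.6 Excess Disagreement Bounds Influence

*Proof of Lemma 4.2.* Let $(a,a')$ be a uniform pair of symbols of opposite parity. For $\phi:[q]\to\mathbb R$, the covariance of $\phi(a)$ and $\phi(a')$ is minus the variance of $\mathbb E[\phi(a)\mid a\bmod2]$. Therefore
$$2\operatorname{Var}\phi\le\mathbb E(\phi(a)-\phi(a'))^2\le4\operatorname{Var}\phi.\tag{13}$$
In particular, $\mathrm{Inf}_n(F)\le u_n$.

**A small exceptional set.** A perfect matching between even and odd symbols defines an involution $\iota$ of $X$ acting on coordinate $n$. Averaging over matchings, we can choose one for which $W=\{x:F(x)\ne F(\iota x)\}$ has $D(W)\le u_n$.

Fix $i<n$. Under $\Pi_i$, the even endpoint has law $D_0$ and the odd endpoint has law $D_1$. So $u_i-g$ is twice the probability that $F$ is $1$ at the even endpoint and $0$ at the odd one.

Among separated pairs with both endpoints outside $W$, the map $\iota$ preserves labels and exchanges parities. Exactly half of these pairs therefore have label $1$ at the even endpoint. Hence
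$$\Pr[F(x)\ne F(x^i)\text{ and }x,x^i\notin W]\le u_i-g.\tag{14}$$

**A martingale estimate.** Reveal the coordinates outside $J$, and then those in $J$ in increasing order. For $i\in J$, let $G_i$ be the conditional mean of $F$ once $i$ has been revealed. Write $\nabla_iG=G(x)-G(x^i)$. Orthogonality of martingale increments and (13) give
$$\mathrm{Inf}_J(F)=2\,\mathbb E\operatorname{Var}(F\mid x_{J^c})\le\sum_{i\in J}\mathbb E(\nabla_iG_i)^2=\sum_{i\in J}\mathbb E[\nabla_iF\,\nabla_iG_i].\tag{15}$$

Put $v_i=\mathbb E[(\nabla_iG_i)^2\mid x]\le1$ and $S=\sum_{i\in J}v_i$. Each $v_i$ is known once $i$ has been revealed. At any stage, (13) bounds the conditional expectation of the sum of the remaining $v_j$ by four times the conditional variance of $F$, and hence by $1$. Thus $\mathbb ES\le1$ and
$$\mathbb ES^2=\sum_i\mathbb Ev_i^2+2\sum_i\mathbb E\Big[v_i\sum_{j>i}v_j\Big]\le3.$$

By (14), pairs that avoid $W$ contribute at most $\sum_{i\in J}(u_i-g)$ to the last sum in (15). By symmetry of $(x,x^i)$, Cauchy–Schwarz and Hölder's inequality, the other pairs contribute at most
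$$2\,\mathbb E\Big[\mathbf 1_W\sum_i\sqrt{v_i}\Big]\le2\sqrt n\,D(W)^{3/4}(\mathbb ES^2)^{1/4}\le3\sqrt n\,u_n^{3/4}.\qquad∎$$

### A.7 Isoperimetry with Small Influences

We take a function that nearly maximizes the violation of the inequality, and show that a restriction of it would violate the inequality by more. The argument uses decision-tree regularization, as in [Jon16], and the hybrid argument of [OSSS05].

*Proof of Lemma 4.3.* **Step 1: a smooth profile.** The function $V$ is concave, is symmetric about $\frac12$, and vanishes at $0$ and $1$. For $a<\frac12$, its tangent at $a$ has value $1-a$ at $1$ and value $-\ln(1-a)-a\le a$ at $0$.

Fix $0<\sigma<\frac14$. On $[\frac12-\sigma,\frac12+\sigma]$, replace $V$ by the symmetric parabola with the same values and slopes at the endpoints. The result $V_\sigma$ is concave and has a Lipschitz derivative. By concavity, its tangents at points of this interval have values at most $\frac12+\sigma$ at both $0$ and $1$. Put
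$$\psi=(1-\sigma)\frac{1-2\sigma}{1+2\sigma}V_\sigma,\qquad\Gamma_a(u)=\psi(a)+\psi'(a)(u-a)-\psi(u).$$
For some $C=C(\sigma)$ and all $a,u\in[0,1]$,
$$\Gamma_a(u)\le(1-\sigma)|u-a|\qquad\text{and}\qquad\Gamma_a(u)\le C(u-a)^2.\tag{16}$$
The first bound holds at $u\in\{0,a,1\}$ by the tangent estimates, and extends to all $u$ because $\Gamma_a$ is convex. The second holds because $\psi'$ is Lipschitz. Note also that $\psi(t)\le\min\{t,1-t\}$, and that $\psi\to V$ uniformly as $\sigma\to0$.

**Step 2: a one-variable inequality.** Let $A,A'\in[0,1]$ be independent and identically distributed, with mean $\mu$ and $\mathbb E|A-A'|\le w$, where $w>0$. We claim that
$$2\psi(\mu)-2\,\mathbb E\psi(A)\le(1-\sigma)w+(2C+1)w^{4/3}.\tag{17}$$
By Jensen's inequality, $\mathbb E|A-\mu|\le w$. So the event $E=\{|A-\mu|>w^{1/3}\}$ has probability at most $w^{2/3}$. With $E'$ the corresponding event for $A'$,
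$$w\ge\mathbb E\big[|A-A'|(\mathbf 1_E+\mathbf 1_{E'}-\mathbf 1_E\mathbf 1_{E'})\big]\ge2\,\mathbb E\big[|A-\mu|\mathbf 1_E\big]-w^{4/3}.$$
The left side of (17) equals $2\,\mathbb E\Gamma_\mu(A)$. Using the first bound of (16) on $E$ and the second off $E$ proves (17).

**Step 3: a nearly extremal function.** Define
$$\Delta(\eta)=\sup\big\{2\psi(\mathbb EF)-I(F):\max_i\mathrm{Inf}_i(F)\le\eta\big\},$$
where the supremum is over all finite product spaces. This is nonnegative, bounded and nondecreasing. Let $\Delta_0=\lim_{\eta\downarrow0}\Delta(\eta)$. It suffices to prove that $\Delta_0=0$ for every $\sigma$, so suppose $\Delta_0>0$.

Fix $0<w\le\Delta_0/4$, $\eta'>0$ and $0<\eta\le w$. Choose $F$ with all influences at most $\eta$ whose mean $\mu$ satisfies
$$2\psi(\mu)-I(F)\ge\Delta_0-\eta.$$
Then $I(F)\le1$ and $\min\{\mu,1-\mu\}\ge\Delta_0/4$. By (9), $I(F)\ge\Delta_0/4$. So some set $J$ of coordinates has
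$$w\le\sum_{i\in J}\mathrm{Inf}_i(F)\le w+\eta.$$

Reveal $z=x_J$. Then, while the current restriction of $F$ has a coordinate of influence greater than $\eta'$, reveal the first such coordinate. Let $S$ be the set revealed in this second phase, and let $\rho$ be the resulting assignment to $S$. Let $F^*$ be the final restriction and $A$ its mean, so that $\mathbb EA=\mu$.

Until $j\notin J$ is revealed, its influence on the current restriction is a martingale. Stopping just before it is revealed, or at the end, gives
$$\mathrm{Inf}_j(F)\ge\eta'\Pr[j\in S]+\mathbb E\,\mathrm{Inf}_j(F^*),$$
where revealed coordinates have influence zero on $F^*$. Consequently
$$\Pr[j\in S]\le\eta/\eta',\qquad\mathbb E|S|\le1/\eta',\qquad I(F)\ge w+\mathbb EI(F^*).$$
All influences of $F^*$ are at most $\eta'$, so $I(F^*)\ge2\psi(A)-\Delta(\eta')$. Combining these facts,
$$2\psi(\mu)-2\,\mathbb E\psi(A)\ge w-\eta-(\Delta(\eta')-\Delta_0).\tag{18}$$

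**Step 4: comparing two runs.** Let $(z',S',\rho',A')$ be an independent run. We claim that
$$\mathbb E|A-A'|\le w+\eta+2\eta/\eta'+\eta/\eta'^2.\tag{19}$$
For an assignment $y$ to the coordinates outside $J$, write $y[\rho]$ for $y$ overwritten by $\rho$. Overwriting an independent product sample by adaptively requested fresh samples preserves its law.

First, if $(\tilde z,\tilde y)$ has the product law and is independent of $(z,\rho)$, then
$$\Pr[F(\tilde z,\tilde y)\ne F(\tilde z,\tilde y[\rho])]\le\eta\,\mathbb E|S|\le\eta/\eta'.\tag{20}$$
To see this, let $\rho_{>t}$ be the part of $\rho$ obtained after its $t$-th query. Condition on $z$ and the first $t-1$ answers, and suppose that a $t$-th query $j$ is made. Whatever its answer, $(\tilde z,\tilde y[\rho_{>t}])$ has the product law. So passing to $(\tilde z,\tilde y[\rho_{>t-1}])$ resamples coordinate $j$ independently, which changes $F$ with probability $\mathrm{Inf}_j(F)\le\eta$. Summing over $t$ proves (20).

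Now let $y$ be a product sample independent of both runs. Conditioning on the runs gives
$$\mathbb E|A-A'|\le\Pr[F(z,y[\rho])\ne F(z',y[\rho'])].$$
By (20), replacing $y[\rho]$ with $y[\rho][\rho']$ and $y[\rho']$ with $y[\rho'][\rho]$ changes this probability by at most $2\eta/\eta'$. The two new assignments agree unless $S\cap S'\ne\emptyset$, which has probability at most $\sum_j\Pr[j\in S]^2\le\eta/\eta'^2$.

Finally, $y^*=y[\rho][\rho']$ has the product law given $(z,z')$. Hence
$$\Pr[F(z,y^*)\ne F(z',y^*)]=\mathrm{Inf}_J(F)\le w+\eta.$$
This proves (19).

**Step 5: conclusion.** Apply (17) with the right side of (19) in place of $w$, and compare with (18). Letting $\eta\to0$ and then $\eta'\to0$ gives
$$w\le(1-\sigma)w+(2C+1)w^{4/3}.$$
This is false for small $w$, so $\Delta_0=0$. ∎

### A.8 Lower Bounds

*Proof of Theorem 4.1.* Use the notation of Lemma 4.2. Implied constants depend only on $\alpha$ and $\lambda$.

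**Part 1.** The hypotheses give $\mathbb Eu_i\le(\alpha+\lambda)/n+\epsilon$ and $\mathbb Eg\ge\alpha/n-2\epsilon$. For every draw $F$,
$$2Y_D(1-Y_D)=\mathrm{Inf}_{[n]}(F)\le\mathrm{Inf}_{[n-1]}(F)+\mathrm{Inf}_n(F).$$
Lemma 4.2 and concavity of $t^{3/4}$ give $\mathbb E[2Y_D(1-Y_D)]\le\lambda+O(n^{-1/4})$. Since $\mathbb EY_D=\frac12+O(1/n)$,
$$\operatorname{Var}Y_D=\mathbb EY_D\,(1-\mathbb EY_D)-\mathbb E[Y_D(1-Y_D)]\ge\tfrac14-\tfrac\lambda2-O(n^{-1/4}).$$

**Part 2.** Suppose $F$ satisfies all the conditions. Then $u_i-g\le\lambda/n+3\epsilon$ for all $i$, $u_n=O(1/n)$, and $\mathbb E_DF=c+O(1/n)$.

Split $[n-1]$ into $\lfloor n^{1/8}\rfloor$ blocks of nearly equal size, and let $\{n\}$ be one more block. Treat each block as a single coordinate of a new product space. By Lemma 4.2, every influence in this space is $O(n^{-1/8})$, and the total influence is at most $\lambda+O(n^{-1/8})$. For large $n$ this contradicts Lemma 4.3, because $\lambda<2V(c)$ and $V$ is continuous. ∎

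*Proof of Proposition 4.4.* There are arbitrarily large $3$-regular expanders $G$ and an absolute constant $C_0$ such that every $\{0,1\}$-valued $F$ satisfies
$$2\operatorname{Var}F\le C_0\Pr_{xy\in E(G)}[F(x)\ne F(y)]$$
under the uniform distribution $D$ on the vertices. Put $m=\log_2|G|$, $c_0=1/(12C_0)$ and $d=2c_0d_G/\alpha'$, where $d_G$ is the graph distance.

The doubling dimension is at most $m$, since there are $2^m$ points. A ball of radius $c_0m/\alpha'$ has graph radius $m/2$, so it contains at most $3\cdot2^{m/2}$ vertices.

An $(\alpha',c_0,d)$-fair family separates each edge with probability at most $3c_0$. Hence $\mathbb E[2Y_D(1-Y_D)]\le3c_0C_0=\frac14$. If the family is unbiased, then $\operatorname{Var}Y_D=\frac14-\mathbb E[Y_D(1-Y_D)]\ge\frac18$. ∎
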